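# Every Record Deleted, Few Models Retrained: The Retraining Cost of Exact Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retain sensitivity of the hard-margin SVM has a bound that does not depend on the number of deleted records. This suggests that a margin classifier could survive the deletion of its whole training set with little work. We make this precise through the *retraining cost*: the expected number of times an exact unlearner changes its model while $n$ records are deleted one by one, in a worst-case fixed order. On high-dimensional data with margin $\gamma$, we show that the optimal cost of keeping a $1-\eta$ fraction of the best margin on every retain set is
$$\Theta\big(k\ln(1+n/k)\big),\qquad k=(\gamma\eta)^{-2}.$$
The same rate holds with $k=\gamma^{-2}$ if we only require zero training error and allow arbitrary predictors. The optimal scheme adds no noise to its output, and the lower bound follows from Gaussian isoperimetry. For general concept classes, the cost is $O(\log n)$ if the Littlestone dimension is finite and $\Omega(n)$ otherwise. Finally, we give an efficient $(\varepsilon,\delta)$-certified scheme for adaptive requests.

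## 1 Introduction

A deployed model receives deletion requests for as long as it is in service. Certified unlearning requires that, after each request, the model be distributed as if it had been trained on the retain set $R$ alone [4, 9]. Many guarantees fix a budget of $m$ deletions and weaken as $m$ grows, so their cost over a model's lifetime depends on how often the budget must be renewed by retraining.

Heinzler, Malihi and Sanyal [12] calibrate unlearning noise to *retain sensitivity*, the largest change in the model caused by adding at most $m$ records to $R$. Their bound for the hard-margin SVM contains no $m$:
$$\mathrm{RS}^{(m)}_{\mathrm{SVM}}(R)\le\sqrt{\gamma^{-2}-\gamma_R^{-2}}. \tag{1}$$
Here $\gamma$ is the true margin and $\gamma_R$ is the margin of $R$. An SVM can therefore be certified forever without retraining. However, once $\gamma_R\ge1.1\gamma$, noise calibrated to (1) has scale $\Omega(1/\gamma)$, while the support vectors have score $1$.

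At the other extreme, the exact SVM needs no noise but may change at every request. This happens already on a line, if the point closest to the origin is always deleted next. Between these extremes lies the following question:

> *How often must an accurate margin classifier be retrained while its entire training set is deleted?*

**Contributions.** We make three contributions.

- First, in Sections 2 and 3, we give an exact unlearner that always keeps a $1-\eta$ fraction of the best margin. It retrains at most $2k\ln(1+n/k)$ times in expectation, for $k=(\gamma\eta)^{-2}$. The same construction converts any online mistake bound into a retraining bound.
- Second, in Section 4, we prove a lower bound that matches in $n$, $\gamma$ and $\eta$ simultaneously. It allows unlimited time and memory. The logarithm is caused by the unlearning requirement: at constant margin, the original classifier would remain correct on every retain set, yet exactness forces $\Omega(\log n)$ changes.
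- Finally, in Section 5, we combine retain-calibrated noise with a rule for when to retrain. The resulting scheme is efficient and tolerates adaptive requests.

### 1.1 Related work

The closest work is by Ullah et al. [22], who relate the probability of retraining to total variation stability. For smooth convex losses, they retrain on a $\rho$ fraction of requests at excess empirical risk $O(\min\{(\rho n)^{-1/2},(\sqrt d/\rho n)^{4/5}\})$. Enforcing zero training error through an averaged surrogate loss calls for excess risk of order $1/n$, where this bound gives no saving. Their lower bounds concern a single edit, whereas ours accumulate along one deletion sequence.

Deleting a non-support vector is classically free [5, 7], but this gives no bound for worst-case orders. Cherapanamjeri et al. [6] and Radić et al. [20] study the memory needed for unlearning, the latter including the SVM. As in [12], we allow full access to the retain set.

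We borrow several tools. Memorylessness of exponential perturbations is used in online learning [13], in counting Pareto optima [2] and in graph decomposition [19]. Growing a set by adding violated constraints is the standard coreset argument [10], and storing an online learner's mistakes is a standard compression scheme [8]. Section 3.3 runs the volume analysis of the Gibbs classifier [11] backwards in time. Our lower bound combines isoperimetry with a score identity of the kind used in fingerprinting arguments [3].

## 2 Retraining Cost

### 2.1 Preliminaries and Background

A record is $z=(x,y)$, with $x$ in the unit ball of a Hilbert space $\mathcal H$ and $y\in\{\pm1\}$. Write $v_z=yx$. Datasets are finite multisets, and copies count as separate records. An order-dependent learner fits this setting if it first shuffles its input.

For separable $R$, the hard-margin SVM $w_R$ is the shortest vector with $\langle w_R,v_z\rangle\ge1$ for all $z\in R$. The margin of $R$ is
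$$\gamma_R=1/\|w_R\|=\operatorname{dist}\big(0,\operatorname{conv}\{v_z:z\in R\}\big).$$
We set $w_\emptyset=0$ and $\gamma_\emptyset=\infty$. The inequality behind (1) is the following.

**Fact 2.1** ([12]). *If $R\subseteq S$ and $S$ is separable, then $\|w_S-w_R\|^2\le\|w_S\|^2-\|w_R\|^2$.*

Indeed, $w_R$ is the projection of $0$ onto a convex set containing $w_S$, so $\langle w_R,w_S-w_R\rangle\ge0$.

Throughout, let $\psi_k(n):=k\ln(1+n/k)$. This is nondecreasing in $k$ and satisfies
$$\frac{nk}{n+k}\le\psi_k(n)\le n,\qquad \min\{n,k\}\le\frac{\psi_k(n)}{\ln 2}. \tag{2}$$

### 2.2 Retraining Cost

A scheme trains a randomised learner $\mathcal A$ on $S=\{z_1,\dots,z_{|S|}\}$, where $|S|\le n$. It then receives the deletion requests $z_{|S|},\dots,z_1$ one at a time. The order is fixed in advance but unknown to the scheme. Let $R_t=\{z_1,\dots,z_t\}$, and let $M_t$ be the model in service when the retain set is $R_t$. The parameters $n,\gamma,\eta$ are public and do not change.

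**Definition 2.2** (Retraining Cost). A scheme is *exact* if $M_t$ has the law of $\mathcal A(R_t)$ for every admissible $S$, every order and every $t$. Its *retraining cost* is the supremum, over $S$ and the order, of
$$\mathbb E\,\big|\{t: M_{t-1}\ne M_t\}\big|.$$

We admit datasets with $\gamma_S\ge\gamma$ and consider two requirements, each imposed on every nonempty retain set $R$:

- **(M) Near-maximum margin.** The model is a vector $w\neq0$ with $\langle w,v_z\rangle\ge(1-\eta)\gamma_R\|w\|$ for all $z\in R$.
- **(Z) Zero training error.** The model is any classifier that is correct on $R$.

**Theorem 2.3** (Optimal Retraining Cost). *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$, $\gamma\in(0,1/16]$ and $\eta\in(0,1/2]$. Let $k=(\gamma\eta)^{-2}$ under (M) and $k=\gamma^{-2}$ under (Z).*

1. *Some exact scheme meets the requirement with probability one and has retraining cost at most $2\psi_k(n)$.*
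2. *If $\dim\mathcal H\ge C\psi_k(n)$, then every exact scheme that meets the requirement with probability at least $2/3$ on each retain set has retraining cost at least $c\,\psi_k(n)$.*

We prove part 1 in Section 3 and part 2 in Section 4.

### 2.3 Unlearning using Random Cores

Fix a *score* $G$ mapping datasets to $[-\infty,\infty)$, with $G(\emptyset)=0$. At training time, give each record an independent tag $\xi_z\sim\mathrm{Exp}(1)$. Define
$$\Phi(R):=\max_{I\subseteq R}\Big\{G(I)+\sum_{z\in I}\xi_z\Big\}.$$
The maximiser is almost surely unique. We call it the *core* of $R$, and the model is a fixed function of the core.

To delete $z$, discard $z$ and its tag, and recompute the core only if $z$ belonged to it. All other requests cost one membership test.

**Lemma 2.4.** *This scheme is exact. If $S\setminus R$ is deleted in any fixed order, the expected number of recomputations is at most $\mathbb E\Phi(S)-\mathbb E\Phi(R)$.*

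*Proof.* Removing a record outside the maximiser does not change the maximiser. The whole state therefore equals that of a fresh run on the retained records with the same tags, which proves exactness.

Consider a step from $R'\cup\{z\}$ to $R'$, and condition on the tags of $R'$. Put
$$a=\Phi(R')-\max_{I\subseteq R'}\Big\{G(I\cup\{z\})+\sum_{z'\in I}\xi_{z'}\Big\}\in(-\infty,\infty].$$
Then $\Phi(R'\cup\{z\})-\Phi(R')=(\xi_z-a)_+$, and almost surely $z$ is in the core exactly when $\xi_z>a$. Moreover,
$$\Pr[\xi_z>a]\le\mathbb E(\xi_z-a)_+.$$
For $a\ge0$ both sides equal $e^{-a}$, and for $a<0$ they are $1$ and $1-a$. Taking expectations and summing over the steps proves the claim. ∎

## 3 Exact Unlearning Algorithms

### 3.1 Hard-Margin SVM

We reward a subset for the squared norm of its SVM and charge it for its size. For $\tau>0$, let
$$G(I)=\tau\big(\|w_I\|^2/\eta^2-|I|\big),$$
and release $w_I$, the ordinary SVM of the core $I$.

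**Theorem 3.1.** *This scheme satisfies (M). If $S\setminus R$ is deleted in any fixed order, the expected number of recomputations is at most*
$$\frac{\tau}{\eta^2}\Big(\frac1{\gamma_S^2}-\frac1{\gamma_R^2}\Big)+\frac{3\tau}{\eta\gamma_R^2}+ne^{-\tau}.$$
*In particular, with $k=(\gamma\eta)^{-2}$ and $\tau=\ln(1+n/k)$, the retraining cost is at most $2\psi_k(n)$.*

*Proof sketch.* By Fact 2.1, adding a record with $\langle w_I,v_z\rangle<1-\eta$ raises $\|w_I\|^2$ by more than $\eta^2$. This exceeds its charge, so the core leaves no such record. The count follows from Lemma 2.4. See Appendix A for the full proof. ∎

The leading term is $\tau/\eta^2$ times the square of the bound (1), with the observable margin $\gamma_S$ in place of the true margin. Thus the quantity that sets the noise in [12] also bounds the number of retrainings when no noise is added.

**Remark 3.2** (Running time). Finding the core is a combinatorial search. The search in Appendix A examines at most $(e(1+n/k))^{2k}$ subsets in expectation. This is polynomial in $n$ for fixed $\gamma$ and $\eta$, but exponential in $k$.

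### 3.2 Littlestone Classes

Let $\mathcal C$ be a class of binary concepts on any domain, and let the admissible datasets be those realisable by $\mathcal C$. Concepts may be partial, as are halfspaces with a margin. The *Littlestone dimension* of $\mathcal C$ is the largest depth of a complete binary tree of points in which every root-to-leaf path, labelled by its left and right turns, is realisable. If it equals $k$, some deterministic online learner makes at most $k$ mistakes on every realisable sequence [16, 1].

**Theorem 3.3.** *Let $\mathcal C$ have Littlestone dimension $k\in[1,\infty]$. Every exact scheme that always satisfies (Z) has retraining cost at least $\frac12\min\{n,k\}$. If $k<\infty$, some such scheme has cost at most $2\psi_k(n)$.*

*Proof.* For the upper bound, call $I$ a *mistake set* if it has an ordering on which the online learner errs at every step. Let $G(I)=0$ for mistake sets and $G(I)=-\infty$ otherwise. Fix one such ordering for each mistake set. Let $h_I$ be the learner's final hypothesis on that ordering, patched to agree with the labels in $I$. Release $h_I$ for the core $I$.

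Suppose $h_I$ errs on some $z\in R$. By realisability, the point of $z$ does not occur in $I$, so the unpatched hypothesis also errs on $z$. Then $I\cup\{z\}$ is a mistake set with a larger sum of tags, a contradiction. Hence (Z) holds.

Mistake sets have at most $k$ records, so $\Phi(S)\le k\tau+\sum_{z\in S}(\xi_z-\tau)_+$ for every $\tau>0$. With $\tau=\ln(1+n/k)$, Lemma 2.4 and (2) bound the cost by $k\tau+ne^{-\tau}\le2\psi_k(n)$.

For the lower bound, let $z_1,z_2,\dots$ be a uniformly random path in a tree of depth $\min\{n,k\}$ as above. By exactness, the law of $M_{t-1}$ given the path depends only on $z_1,\dots,z_{t-1}$. These determine the point of $z_t$, while its label is a fresh fair bit. So $M_{t-1}$ errs on $z_t$ with probability $1/2$, whereas $M_t$ never does. Sum over $t$ and fix the worst path. ∎

The Perceptron shows that halfspaces with margin $\gamma$ have Littlestone dimension at most $\gamma^{-2}$. This completes part 1 of Theorem 2.3.

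Both ends of Theorem 3.3 are attained up to constants. The upper end is attained by margin halfspaces, by part 2 of Theorem 2.3. The lower end is attained by the class of all functions on $k$ points, using the learner that predicts $+1$ on unseen points.

### 3.3 Halfspaces in Polynomial Time

Under (Z), a simpler scheme is also optimal. Let $\mathcal H=\mathbb R^d$, let $\nu$ be the standard Gaussian measure, and put $V_R=\{w:\langle w,v_z\rangle>0\ \forall z\in R\}$. The learner samples from $\nu(\cdot\mid V_S)$. When deleting $z$ leaves $R$, draw a fresh $w'\sim\nu(\cdot\mid V_R)$ and adopt it only if $\langle w',v_z\rangle\le0$.

**Lemma 3.4.** *This scheme is exact, satisfies (Z), and has retraining cost at most $3\psi_k(n)$ for $k=\gamma^{-2}$.*

The proof is in Appendix B. The law $\nu(\cdot\mid V_R)$ is log-concave, and $V_R$ contains the open unit ball around $w_R$. It can therefore be sampled to total variation error $\zeta$ in time $\mathrm{poly}(n,d,1/\gamma,\log(1/\zeta))$ [17]. Doing so changes the law of the whole run by at most $(n+1)\zeta$. Since one sample is drawn per request, this scheme limits how often the model is replaced but does not make the other requests free.

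## 4 Lower Bounds

For any exact scheme, the coupling inequality gives
$$\Pr[M_{t-1}\ne M_t]\ge\mathrm{TV}\big(\mathcal A(R_t),\mathcal A(R_{t-1})\big). \tag{3}$$
It therefore suffices to build a growing chain of datasets along which these distances have a large sum. We first obtain a logarithm at constant margin and then repeat the construction in orthogonal subspaces.

### 4.1 One Cluster

Fix $N\ge1$, and let $D=\lceil96\ln(1+N)\rceil$ and $Q=\{\pm1\}^D$. A multiset $X$ in $Q$ is *clustered* if some centre $b\in Q$ has $\langle b,x\rangle\ge D/4$ for all $x\in X$.

A *covering rule* assigns to each multiset $X$ of at most $N$ points a distribution $\mathcal B(X)$ over sets $W\subseteq Q$ with $|W|\le|Q|/2$. Whenever $X$ is clustered, $W$ must contain all of $X$ with probability at least $2/3$.

**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that every covering rule has a clustered sequence $x_1,\dots,x_N$ with*
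$$\sum_{t=1}^N\mathrm{TV}\big(\mathcal B(x_1,\dots,x_t),\mathcal B(x_1,\dots,x_{t-1})\big)\ge c_0\ln(1+N).$$

*Proof sketch.* Draw the points as noisy signs of a Gaussian vector $\theta$, and let $\rho_t$ be the expected $t$-th term. If $\rho_t$ is small, the output also covers most fresh points. A fixed set does this only for a $t^{-\Omega(1)}$ fraction of all $\theta$. By isoperimetry, the law of the output must then vary with $\theta$ at rate $\Omega(\sqrt{\ln t})$. A score identity bounds this rate by about $t\rho_t\sqrt D$. Since $D=O(\ln N)$, we get $\rho_t=\Omega(1/t)$ for $t\ge\sqrt N$. See Appendix C for the full proof. ∎

### 4.2 Stacking Clusters

*Proof of Theorem 2.3, part 2.* We append $J$ blocks one after another, each in a fresh orthogonal copy of $\mathbb R^D$. For $x\in Q$, write $\hat x$ for the unit vector $x/\sqrt D$ in the current copy. Covering rules are defined below on clustered inputs and output $\emptyset$ otherwise.

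**Requirement (Z).** Let $J=\min\{\lfloor k/16\rfloor,\lfloor n/2\rfloor\}$ and $N=\lfloor n/(2J)\rfloor$. Encode $x$ by the two records $(\hat x,+1)$ and $(-\hat x,-1)$. A union of at most $J$ clustered blocks has margin at least $1/(4\sqrt J)\ge\gamma$, as witnessed by the sum of their centres.

Let $P$ consist of the blocks already chosen. Given a clustered $X$, run $\mathcal A$ on $P$ together with the encoding of $X$, obtaining $h$. Output
$$W=\{x:h(\hat x)=+1,\ h(-\hat x)=-1\}.$$
Since $W\cap(-W)=\emptyset$, this is a covering rule. Append the sequence given by Lemma 4.1. By data processing and the triangle inequality, the distances in (3) sum to at least $c_0\ln(1+N)$ over this block. Later blocks do not affect these distances.

**Requirement (M).** Let $J=\min\{\lfloor k/512\rfloor,n-1\}$ and $N=\lfloor(n-1)/J\rfloor$. Note that $k\ge1024$. Start from a single record of norm $2\gamma$, so that the current dataset $P$ always has $\gamma_P\le2\gamma\le1/8$. Encode $x$ by the positively labelled point
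$$v(x)=(1-2\eta)\frac{w_P}{\|w_P\|^2}+\frac{\hat x}{2},$$
which lies in the unit ball.

Let $R$ be $P$ together with the encoding of a clustered $X$ with centre $b$. The vector $w_P+16\eta\hat b$ satisfies every constraint of $R$. Hence
$$\gamma_R^{-2}\le\gamma_P^{-2}+256\eta^2. \tag{4}$$
Over $J$ blocks the inverse squared margin stays at most $\frac1{4\gamma^2}+256\eta^2J\le\gamma^{-2}$, so every dataset involved is admissible. Inequality (4) also gives
$$\gamma_R\ge\gamma_P(1-128\eta^2\gamma_P^2)\ge(1-\eta)\gamma_P.$$
If a unit vector $u$ satisfies (M) on $R$, then for every $x\in X$,
$$(1-2\eta)\gamma_P+\tfrac12\langle u,\hat x\rangle\ \ge\ \langle u,v(x)\rangle\ \ge\ (1-\eta)^2\gamma_P,$$
and so $\langle u,\hat x\rangle>0$. Thus $W=\{x:\langle\mathcal A(R),\hat x\rangle>0\}$ is a covering rule. We again append the sequence given by Lemma 4.1.

**Counting.** In both cases the final dataset has at most $n$ records. Deleting them in reverse order costs at least $c_0J\ln(1+N)$ by (3).

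If $J$ equals the first term of its minimum, then $J\ge k/1024$ and $N\ge n/(4J)\ge n/k$. Otherwise $J\ge n/3$ and $N\ge1$. Either way, $J\ln(1+N)=\Omega(\psi_k(n))$, using (2) in the second case. The dimension used is at most $1+JD=O(\psi_J(n))=O(\psi_k(n))$. ∎

## 5 Passive Unlearning under Adaptive Requests

The bounds above assume a fixed order. A requester who sees the core can delete from it every time. We now return to the noisy setting of [12], where the number of solver calls can be bounded for every sequence of requests. The argument is in the spirit of entropy-regularised decremental algorithms [14].

Let $\mathcal H=\mathbb R^d$, $\eta\le1/2$ and $\varepsilon,\delta\in(0,1)$. Put $\Lambda=\ln(2n/(\eta\gamma^2))$ and $\lambda=\eta/\Lambda$. Let $u_R$ minimise
$$F_R(w)=\tfrac12\|w\|^2+\eta\sum_{z\in R}e^{(1-\langle w,v_z\rangle)/\lambda}.$$
When training on $P$, store $u_P$ and the weights $\alpha_z=\Lambda e^{(1-\langle u_P,v_z\rangle)/\lambda}$. Call the solver again once the records deleted from $P$ have total weight above a threshold $\Delta$. After each request, release the stored vector plus fresh $\mathcal N(0,\sigma^2I_d)$ noise, where $\sigma=\frac{\Delta}{\varepsilon}\sqrt{2\ln(1.25/\delta)}$.

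**Theorem 5.1.** *For every sequence of requests, possibly adaptive:*

1. *Each release, conditioned on all requests so far and all earlier releases, is $(\varepsilon,\delta)$-indistinguishable from $u_R+\mathcal N(0,\sigma^2I_d)$.*
2. *The stored vector has inner product at least $1-\eta$ with $v_z$ for every $z\in R$.*
3. *After initial training, the solver is called at most $2\Lambda/(\eta\gamma^2\Delta)$ times.*

*Proof sketch.* The deleted weight is an upper bound on how far the minimiser moves. Multiplied by $\lambda$, it is also a lower bound on how far the minimum drops. See Appendix D. ∎

Unlike noise calibrated to (1), the noise here can be made as small as desired, whatever the gap between $\gamma_R$ and $\gamma$.

## 6 Discussion and Conclusion

Theorem 2.3 determines the lifetime cost of exact unlearning for high-dimensional margin classifiers up to absolute constants. When $n\le k$, no scheme improves on changing the model at every request by more than a constant factor. Beyond that point, doubling the training set adds only $O(k)$ retrainings. Theorem 3.3 shows that sublinear cost with zero training error is possible exactly for online learnable classes.

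Two questions remain open. First, we do not know whether the optimal cost under (M) can be attained in time polynomial in both $n$ and $k$. Second, our example requiring the factor $\log n$ is a partial concept class, and we do not know whether a total class of finite Littlestone dimension can require it.

As in [12], our certificates compare each model with retraining. They do not protect records against an observer who compares successive models.

## References

1. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
2. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. JCSS 2004.
3. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
4. Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P 2015.
5. G. Cauwenberghs, T. Poggio. Incremental and decremental support vector machine learning. NIPS 2000.
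6. Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048.
7. M. Egger, R. Bitar, R. Urbanke. Efficient machine unlearning by model splitting and core sample selection. arXiv:2505.07026.
8. S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning 1995.
9. A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: Data deletion in machine learning. NeurIPS 2019.
10. S. Har-Peled, D. Roth, D. Zimak. Maximum margin coresets for active and noise tolerant learning. IJCAI 2007.
11. D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning 1994.
12. C. Heinzler, K. Malihi, A. Sanyal. Less noise, same certificate: Retain sensitivity for unlearning. arXiv:2603.03172.
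13. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS 2005.
14. A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. ICALP 2022.
15. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS 2001.
16. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning 1988.
17. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. FOCS 2006.
18. B. Maurey. Some deviation inequalities. GAFA 1991.
19. G. Miller, R. Peng, S. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
20. L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.
21. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA 1967.
22. E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.

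## A Appendix: SVM

*Proof of Theorem 3.1.* Let $I$ be the core of a nonempty $R$, and suppose $\langle w_I,v_z\rangle<1-\eta$ for some $z\in R$. Then $z\notin I$. For $I'=I\cup\{z\}$,
$$\|w_{I'}-w_I\|\ge\langle w_{I'}-w_I,v_z\rangle>\eta.$$
Fact 2.1 gives $\|w_{I'}\|^2>\|w_I\|^2+\eta^2$, so $G(I')>G(I)$. As $\xi_z\ge0$, this contradicts the choice of $I$. Since also $\|w_I\|\le\|w_R\|=1/\gamma_R$, requirement (M) holds.

Every $I\subseteq S$ has $\|w_I\|\le1/\gamma_S$. Hence
$$\mathbb E\Phi(S)\le\frac{\tau}{\eta^2\gamma_S^2}+\sum_{z\in S}\mathbb E(\xi_z-\tau)_+\le\frac{\tau}{\eta^2\gamma_S^2}+ne^{-\tau}.$$

Next let $R$ be nonempty, and take a distribution on $\{v_z:z\in R\}$ whose mean has norm $\gamma_R$. Let $j=\lceil1/(\eta\gamma_R^2)\rceil\le2/(\eta\gamma_R^2)$. The average of $j$ independent draws has expected squared norm at most $\gamma_R^2+1/j\le(1+\eta)\gamma_R^2$. So some $I\subseteq R$ with $|I|\le j$ has $\|w_I\|^2\ge(1-\eta)/\gamma_R^2$. Therefore
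$$\Phi(R)\ge G(I)\ge\frac{\tau}{\eta^2\gamma_R^2}-\frac{3\tau}{\eta\gamma_R^2}.$$
This also holds for $R=\emptyset$, where both sides vanish. Lemma 2.4 gives the stated count, and (2) gives the final claim. ∎

*Proof of Remark 3.2.* The subset $\{z\in R:\xi_z>\tau\}$ shows that $\Phi(R)\ge\sum_{z\in R}(\xi_z-\tau)_+$. The core $I$ therefore satisfies
$$\sum_{z\in I}(\tau-\xi_z)_+\le\tau\|w_I\|^2/\eta^2\le k\tau.$$
The subsets whose left-hand side is at most $k\tau$ form a downward-closed family, so they can be enumerated by depth-first search. Since $\mathbb Ee^{-2(\tau-\xi_z)_+}\le2e^{-\tau}$, Markov's inequality bounds their expected number by
$$e^{2k\tau}(1+2e^{-\tau})^n\le\big(e(1+n/k)\big)^{2k}.\qquad∎$$

## B Appendix: Halfspaces

*Proof of Lemma 3.4.* Write $V_t=V_{R_t}$, so that $V_t\subseteq V_{t-1}$. Suppose $M_t\sim\nu(\cdot\mid V_t)$. The model is kept with probability $r_t=\nu(V_t)/\nu(V_{t-1})$, independently of its value. Otherwise it is replaced by a sample from $\nu(\cdot\mid V_{t-1}\setminus V_t)$. The mixture is $\nu(\cdot\mid V_{t-1})$, which proves exactness and (Z). The expected number of changes is
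$$\sum_t(1-r_t)\le\sum_t\ln\frac1{r_t}=\ln\frac1{\nu(V_S)}.$$

Let $a^2=2\ln(1+n/k)$ and $K=\{w:|\langle w,v_z\rangle|<a\ \forall z\in S\}$. Šidák's inequality [21] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives
$$\nu(K)\ge(1-e^{-a^2/2})^n=(1+k/n)^{-n}\ge e^{-k}.$$
The set $K$ is symmetric and $K+aw_S\subseteq V_S$. Hence
$$\nu(V_S)\ge e^{-a^2\|w_S\|^2/2}\int_K\cosh\langle aw_S,w\rangle\,d\nu(w)\ge e^{-\psi_k(n)-k}.$$
The cost is thus at most $\min\{n,\psi_k(n)+k\}$, which is at most $3\psi_k(n)$ by (2). ∎

## C Appendix: Lower Bound

Let $\nu$ be the standard Gaussian measure on $\mathbb R^D$ and $\nu^+$ its Minkowski boundary measure. Let $\varphi$ be the standard normal density and $\Psi(r)=\int_r^\infty\varphi$. We use four standard facts [15, 18].

- **(G1)** If two sets $B,B'$ are at distance at least $r$, then $\nu(B)\nu(B')\le e^{-r^2/4}$.
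- **(G2)** If $\nu(B)=\Psi(r)$, then $\nu^+(B)\ge\varphi(r)$. Since $\varphi(r)\ge r\Psi(r)$, it follows that $\nu^+(B)\ge L\,\nu(B)$ whenever $L>0$ and $\nu(B)\le\Psi(L)$.
- **(G3)** For Lipschitz $p\ge0$, the co-area inequality gives $\int\|\nabla p\|\,d\nu\ge\int_0^\infty\nu^+(\{p>a\})\,da$.
- **(G4)** For $g\sim\nu$ and $r\ge0$, $\Pr[\|g\|>\sqrt D+r]\le e^{-r^2/2}$.

*Proof of Lemma 4.1.* Some $x\in Q$ lies in a set drawn from $\mathcal B(\emptyset)$ with probability at most $1/2$. The constant sequence $x,\dots,x$ is clustered, and its first term is at least $2/3-1/2=1/6$. This handles bounded $N$, so we may assume that $N$ exceeds a large absolute constant.

Draw $\theta,g_1,\dots,g_N$ independently from $\nu$, and let $x_i=\operatorname{sign}(\theta+g_i)$ coordinatewise. For fixed $i$, the coordinates of $x_i$ agree with those of $\operatorname{sign}\theta$ independently with probability $3/4$. By Hoeffding's inequality, the sequence fails to be clustered with probability at most $Ne^{-D/32}\le N^{-2}$.

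Let $T_t\in[0,1]$ be the $t$-th term of the sum, and let $\rho_t=\mathbb ET_t$. We will show that, for an absolute constant $c_1\in(0,1]$,
$$\rho_t\ge c_1/t\qquad\text{for all }\sqrt N\le t\le N. \tag{5}$$
Then $\mathbb E\sum_tT_t=\Omega(\ln N)$. Unclustered sequences contribute at most $1/N$ to this expectation, so the lemma follows.

Fix such a $t$. We may assume $\rho_t\le1/t$. Let $W_j\sim\mathcal B(x_1,\dots,x_j)$. Exchanging $W_t$ for $W_{t-1}$ in any event involving $\theta$ and the points changes its probability by at most $\rho_t$. Define
$$\mathrm{err}_\theta(W)=\Pr_{g\sim\nu}[\operatorname{sign}(\theta+g)\notin W],\qquad\Theta_W=\{\theta:\mathrm{err}_\theta(W)\le t^{-1/2}\}.$$

**Step 1: the output covers fresh points.** For $i\le t$, consider the event that $W_t$ misses $x_i$ but contains $x_j$ for all other $j\le t$. These $t$ events are disjoint and equally likely, so each has probability at most $1/t$.

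Take $i=t$ and exchange $W_t$ for $W_{t-1}$. Given $\theta$, the point $x_t$ is independent of $(x_1,\dots,x_{t-1},W_{t-1})$. Hence
$$\mathbb E\big[\mathbf 1\{x_1,\dots,x_{t-1}\in W_{t-1}\}\,\mathrm{err}_\theta(W_{t-1})\big]\le\frac1t+\rho_t\le\frac2t.$$
The indicator equals $1$ with probability at least $\frac23(1-N^{-2})\ge\frac12$. Applying Markov's inequality and exchanging back gives
$$\Pr[\theta\in\Theta_{W_t}]\ge\frac12-\frac2{\sqrt t}-\frac1t\ge\frac13. \tag{6}$$

**Step 2: each set suits few parameters.** Fix $W$ with $|W|\le|Q|/2$. Averaged over $\theta$, a fresh point is uniform on $Q$, so $\mathbb E\,\mathrm{err}_\theta(W)\ge1/2$. Thus $B=\{\theta:\mathrm{err}_\theta(W)\ge1/4\}$ has $\nu(B)\ge1/3$.

The likelihood ratio of $\mathcal N(\theta',I)$ to $\mathcal N(\theta,I)$ has second moment $e^{\|\theta-\theta'\|^2}$ under the latter. If $\theta\in\Theta_W$ and $\|\theta-\theta'\|^2\le\frac14\ln t$, then Cauchy–Schwarz gives
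$$\mathrm{err}_{\theta'}(W)\le t^{-1/4}\,t^{1/8}<1/4.$$
So $\Theta_W$ and $B$ are at squared distance at least $\frac14\ln t$. By (G1),
$$\nu(\Theta_W)\le\kappa:=3t^{-1/16}.$$

**Step 3: the output varies quickly with $\theta$.** Let $p_W(\theta)=\Pr[W_t=W\mid\theta]$. This is a polynomial in the normal tail probabilities of the coordinates of $\theta$, so it is smooth and Lipschitz. Define $L$ by $\Psi(L)=\sqrt\kappa$. For large $t$ we have $\sqrt\kappa\le1/12$ and $L\ge\frac15\sqrt{\ln t}$.

Consider a level set $E_a=\{p_W>a\}$. There are two cases.

- If $\nu(E_a)\ge\sqrt\kappa$, then $\nu(E_a\cap\Theta_W)\le\kappa\le\sqrt\kappa\,\nu(E_a)$.
- Otherwise, (G2) gives $\nu(E_a\cap\Theta_W)\le\nu(E_a)\le\nu^+(E_a)/L$.

Integrating over $a$ and using (G3),
$$\int_{\Theta_W}p_W\,d\nu\le\sqrt\kappa\int p_W\,d\nu+\frac1L\int\|\nabla p_W\|\,d\nu.$$
Now sum over the finitely many $W$. The left side becomes the probability in (6), and $\sum_Wp_W=1$. Therefore
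$$\sum_W\int\|\nabla p_W\|\,d\nu\ge\frac L4\ge\frac{\sqrt{\ln t}}{20}. \tag{7}$$

**Step 4: stability limits this variation.** Let $X=(x_1,\dots,x_t)$, let $X_{-i}$ omit $x_i$, and let $q_W(X)$ be the mass of $W$ under $\mathcal B(X)$. Differentiating the Gaussian density of $(\theta+g_i)_{i\le t}$ gives
$$\nabla p_W(\theta)=\sum_{i=1}^t\mathbb E[g_i\,q_W(X)\mid\theta]=\sum_{i=1}^t\mathbb E\big[g_i\,(q_W(X)-q_W(X_{-i}))\mid\theta\big].$$
The second equality holds because $g_i$ is centred and independent of $(\theta,X_{-i})$.

We have $\sum_W|q_W(X)-q_W(X_{-t})|=2T_t$. By symmetry in $i$,
$$\sum_W\int\|\nabla p_W\|\,d\nu\le2t\,\mathbb E[\|g_t\|T_t]\le2t\Big(2\sqrt D\,\rho_t+\mathbb E(\|g_t\|-2\sqrt D)_+\Big).$$
By (G4), the last expectation is at most $\int_{\sqrt D}^\infty e^{-r^2/2}dr\le e^{-D/2}\le N^{-48}$. Combining this with (7),
$$4t\sqrt D\,\rho_t\ge\frac{\sqrt{\ln t}}{20}-2N^{-47}.$$
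Since $\ln t\ge\frac12\ln N$ and $D\le97\ln N$ for large $N$, this proves (5). ∎

## D Appendix: Adaptive Requests

*Proof of Theorem 5.1.* For nonempty $P\subseteq S$, evaluating $F_P$ at $(1+\eta)w_P$ gives
$$0\le F_P(u_P)\le\frac{(1+\eta)^2}{2\gamma^2}+\eta ne^{-\Lambda}\le\frac2{\gamma^2}. \tag{8}$$
In particular, every $z\in P$ satisfies $e^{(1-\langle u_P,v_z\rangle)/\lambda}\le2/(\eta\gamma^2)\le e^\Lambda$. Hence $\langle u_P,v_z\rangle\ge1-\lambda\Lambda=1-\eta$. The current retain set is always contained in the last training set $P$, which proves part 2.

Let $R=P\setminus U$. At $u_P$, record $z$ contributes $\lambda\alpha_z$ to the objective and $-\alpha_zv_z$ to its gradient. Therefore
$$\nabla F_R(u_P)=\sum_{z\in U}\alpha_zv_z,\qquad F_R(u_R)\le F_R(u_P)=F_P(u_P)-\lambda\sum_{z\in U}\alpha_z.$$

At every release, $\sum_{z\in U}\alpha_z\le\Delta$. As $F_R$ is $1$-strongly convex, the first identity gives $\|u_P-u_R\|\le\Delta$. The stored vector is determined by $S$ and the requests, and the noise is fresh. The Gaussian mechanism bound, as used in [12, Section 2.3], then gives part 1.

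Finally, the second relation shows that the minimum of the objective falls by more than $\lambda\Delta$ between consecutive solver calls. By (8), there are at most $2/(\gamma^2\lambda\Delta)=2\Lambda/(\eta\gamma^2\Delta)$ such calls, which proves part 3. ∎
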